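\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\pf}[2]{\noindent\textsc{Proof of #1} \ref{#2}.\ }

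\begin{document}

\title[A converse to the Brown--Resnick construction]{A Converse to the Brown--Resnick Construction via Homogeneous Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} A Gaussian process with stationary increments generates, after a drift correction, a stationary max-stable process. We prove a converse. Let $e^{Y-\kappa}$ be a stochastically continuous spectral process on $\R^p$, with $\kappa$ deterministic and $Y(0)=\kappa(0)=0$. If $Y$ has stationary increments, or if $Y$ is symmetric, then the max-stable process can be stationary only when $Y$ is Gaussian. For vector-valued processes the same holds up to an independent stationary summand. No regularity of sample paths is assumed, and the conclusion fails on $\ZZ^p$. The proof rests on a moment theorem: among max-stable processes with positive spectral processes, a univariate stationary Brown--Resnick process on $\R^p$ with continuous variogram is determined by the means of the $1$-homogeneous monomials with integer exponents of either sign. For multivariate Brown--Resnick processes with such components we give a necessary and sufficient condition.
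\end{quote}
{\bf Key Words:} Multivariate max-stable process; Brown--Resnick process; homogeneous functionals; zonoid equivalence; moment problem; stationary particle system.\\
{\bf AMS Classification:} Primary 60G70; secondary 60G15, 44A60

\section{Introduction}
Fix positive integers $d,p$, put $\TT=\R^p$, and consider a $d$-dimensional max-stable process in the form of de Haan \cite{deHaan},
\begin{equation}\label{dH}
\vk X(t)=\max_{i\ge1}\Gamma_i^{-1}\vk Z^{(i)}(t),\quad t\in\TT .
\end{equation}
The $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$. Independently of them, the $\vk Z^{(i)}$ are independent copies of a spectral process $\vk Z=(Z_1,\ldots,Z_d)$. Throughout, spectral processes have \emph{strictly positive and integrable} components. Other Fr\'echet indices are obtained by taking powers. The law of a process means its finite-dimensional distributions (fidi's). Functionals are measurable and, unless stated otherwise, depend on finitely many coordinates.

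Two spectral processes $\vk Z,\widetilde{\vk Z}$ produce the same law in \eqref{dH} if and only if
\begin{equation}\label{hom}
\E{H(\vk Z)}=\mathbb E\{H(\widetilde{\vk Z})\}\quad\text{for all $1$-homogeneous functionals } H\ge0,
\end{equation}
and \eqref{hom} is the same as zonoid equivalence; see Hashorva and Kume \cite[Lem 3.1, 3.2]{HK} and also \cite{MSS,WS}. Write $B^hf(t)=f(t-h)$. It follows that $\vk X$ is stationary if and only if
\begin{equation}\label{stat}
\E{Z_1(h)F(\vk Z)}=\E{Z_1(0)F(B^h\vk Z)},\quad h\in\TT,
\end{equation}
for all $0$-homogeneous $F\ge0$; compare \cite[Cor 2.3]{HK}. As in \cite{HK}, the tilted process $\vk\Theta^{[h,k]}$ is $\vk Z/Z_k(h)$ under the probability measure proportional to $Z_k(h)\,d\PP$. Its law depends only on that of $\vk X$. If $\E{Z_1(0)}=1$, then $\vk\Theta^{[0,1]}$ is, in law, the only spectral process of $\vk X$ whose first component equals $1$ at the origin (Balkema's lemma, \cite[Lem 4.1]{dHP}).

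The process $\vk X$ is called a Brown--Resnick process if it has a spectral process
\begin{equation}\label{BR}
\vk Z(t)=e^{\vk G(t)-\vk V(t)/2},\qquad V_k(t)=\Var G_k(t),
\end{equation}
with $\vk G$ centred Gaussian. We say that an $\R^d$-valued process $\vk Y$ has \emph{stationary increments} if the law of $Y_k(t+h)-Y_1(h)$, $k\le d$, $t\in\TT$, does not depend on $h$. If $\vk G$ has stationary increments, then \eqref{BR} yields a stationary $\vk X$. This is the theorem of Kabluchko, Schlather and de Haan \cite{KSH}; for $d>1$ see \cite{MS,GPS} and \cite[Lem 4.2]{HK}.

Can $\vk G$ be replaced by a more general process if the drift is adjusted? The question is raised in \cite[Rem 2.3]{EK}. Within the Gaussian class it was settled by Kabluchko \cite{Kab}; see \cite{MS,Multi} for vector-valued Gaussian systems. Outside that class we know of two special cases. Engelke and Kabluchko \cite{EK} proved that a random linear function must be Gaussian, see also \cite[Thm 2.7]{Htilt}. The case of L\'evy processes can be read off from \cite{EKlevy}.

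Theorem \ref{main} answers the question for all processes with stationary increments and for all symmetric processes, provided that the spectral process is stochastically continuous and equals $1$ at the origin. For $d=1$ only Gaussian processes work. For $d>1$ the only further freedom is an independent stationary summand.

Under either hypothesis, \eqref{stat} says that certain exponential tilts act as deterministic shifts. Iterating them gives the moments of integer order, and these are log-normal. The difficulty is that log-normal laws are determined neither by their moments \cite{Heyde} nor by this tilting property \cite{PK}. In the linear case of \cite{EK} the available tilts fill a vector space, so the difficulty does not arise. In general they form only a group. For Brownian motion it is the group of integer-valued step functions, whose closure in $L^2(\R)$ contains no line. We show that the connectedness of $\TT$ nevertheless removes the indeterminacy. As a result, for a univariate stationary Brown--Resnick process with continuous variogram it suffices to check \eqref{hom} on monomials with integer exponents.

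Section 2 contains the converse theorem and its consequences. Section 3 compares equality of monomial means with zonoid equivalence. Section 4 gives examples, which also show why the assumptions are needed. The proofs are collected in Section 5.

\section{Results}
Let $\vk Y$ be an $\R^d$-valued process on $\TT$ and $\vk\kappa:\TT\to\R^d$ a deterministic function. We consider the spectral process
\begin{equation}\label{model}
\vk Z(t)=e^{\vk Y(t)-\vk\kappa(t)},\qquad Y_1(0)=\kappa_1(0)=0,
\end{equation}
under one of the following conditions:
\begin{itemize}
\item[(I)] $\vk Y$ has stationary increments;
\item[(S)] $\vk Y$ and $-\vk Y$ have the same law.
\end{itemize}

\begin{theo}\label{main}
Let $\vk Z$ be as in \eqref{model}, with $Z_1$ stochastically continuous, and assume \emph{(I)} or \emph{(S)}. Then $\vk X$ is stationary if and only if
\begin{equation}\label{decomp}
\vk Z(t)=e^{\vk G(t)-\vk V(t)/2+\vk S(t)},\quad t\in\TT,
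\end{equation}
where $\vk G$ is a centred Gaussian process with stationary increments, variance function $\vk V$ and $G_1(0)=0$, and $\vk S$ is a stationary process independent of $\vk G$ with $S_1\equiv0$.

In particular, if $d=1$ and $X$ is stationary, then $Y$ is Gaussian, $Y-\E{Y}$ has stationary increments, and $X$ is a Brown--Resnick process.
\end{theo}

\begin{remark}
i) The normalisation in \eqref{model} means that $\vk Z$ has the law of $\vk\Theta^{[0,1]}$. The hypotheses are therefore properties of $\vk X$. Some normalisation is needed, since every stationary $\vk Z$ generates a stationary $\vk X$.\\
ii) For $d=1$, case \emph{(I)} contains the main result of \cite{EK}. Case \emph{(S)} contains the fact that a centred Gaussian $Y$ must have stationary increments \cite{Kab}, \cite[Thm 2.8]{Htilt}, under our continuity assumption.\\
iii) By \cite[Thm 1.1]{WS}, for $\alpha\in(0,2)$ the symmetric $\alpha$-stable process with spectral functions $Z_k^{1/\alpha}(t)$ is stationary exactly when $\vk X$ is. The theorem thus applies to it as well.
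\end{remark}

The summand $\vk S$ appears because \eqref{model} singles out the first component. Using all $d$ tilts we can characterise multivariate Brown--Resnick processes themselves.

\begin{korr}\label{multi}
Let $\vk X$ be stationary with unit Fr\'echet marginals and a stochastically continuous spectral process $\vk Z$. Suppose that for some $h_0\in\TT$ and every $k\le d$ the averages
\begin{equation}\label{avg}
\frac1j\sum_{i=1}^j\ln\frac{Z_k(ih_0)}{Z_1(ih_0)}
\end{equation}
converge in probability to a constant; for $d=1$ this is no restriction. Then $\vk X$ is a Brown--Resnick process if and only if each $\ln\vk\Theta^{[0,k]}$, $k\le d$, is symmetric about a deterministic function.
\end{korr}

Next, start independent copies of a real process $\xi$ from the points of a Poisson process on $\R$ with intensity measure $\pi$. As in \cite{Kab}, this particle system is called stationary if the intensity of its trajectories,
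$$M_\pi=\int_\R\PP\{x+\xi\in\cdot\,\}\,\pi(dx),$$
is invariant under all $B^h$. The classification in \cite{Kab} assumes that $\xi$ is Gaussian. In the next result no moment of $\xi$ is assumed.

\begin{korr}\label{particles}
Let $d=1$ and let $\xi=Y-\kappa$ be stochastically continuous, where $Y(0)=\kappa(0)=0$ and $Y$ satisfies \emph{(I)} or \emph{(S)}. Suppose that the closed subgroup $\mathbb G\subset\R$ generated by the supports of the $\xi(t)$ is not $\{0\}$. For a locally finite $\pi\ne0$, the particle system is stationary if and only if one of the following holds:\\
i) $\xi$ has stationary increments and $\pi$ is invariant under translations by $\mathbb G$;\\
ii) $\pi(dx)=Ce^{-\lambda x}dx$ with $C>0$, $\lambda\neq0$, and $\xi(t)=W(t)-\lambda\Var W(t)/2$ for a centred Gaussian process $W$ with stationary increments.
\end{korr}

\section{Monomial and zonoid equivalence}
The letters $u,w,n$ denote finitely supported real functions on $\{1,\ldots,d\}\times\TT$, and $n$ is always integer-valued. Let $\delta_{k,t}$ be the indicator of $(k,t)$. For $f:\TT\to\R^d$ put
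$$f[u]=\sum_{k,t}u(k,t)f_k(t),\qquad s_k(u)=\sum_tu(k,t),\qquad s(u)=\sum_ks_k(u).$$
The monomial $\vk Z^u=\prod_{k,t}Z_k(t)^{u(k,t)}$ is $1$-homogeneous when $s(u)=1$. We call $\vk Z$ and $\widetilde{\vk Z}$ \emph{monomially equivalent} if
$$\E{\vk Z^n}=\mathbb E\{\widetilde{\vk Z}{}^n\}\quad\text{for all integer-valued $n$ with }s(n)=1.$$
Zonoid equivalence implies monomial equivalence. For the spectral process \eqref{BR} these means are elementary:
$$\E{\vk Z^n}=\exp\Big(-\frac14\sum_{k,t}\sum_{l,t'}n(k,t)n(l,t')\Var\big(G_k(t)-G_l(t')\big)\Big).$$
In this section $\vk G$ is a centred Gaussian process such that
\begin{equation}\label{vario}
\Var\big(G_k(t)-G_k(t')\big)=\gamma_k(t-t'),\quad\text{with $\gamma_k$ continuous},\ k\le d.
\end{equation}
Nothing is assumed about the dependence between its components, and its paths may be unbounded on every open set.

\begin{theo}\label{mono}
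Let $\vk Z$ be given by \eqref{BR} and assume \eqref{vario}. The following are equivalent:\\
i) every spectral process that is monomially equivalent to $\vk Z$ is zonoid equivalent to $\vk Z$;\\
ii) the closed linear span in $L^2(\PP)$ of the differences $G_k(t)-G_1(0)$ contains no $g\neq0$ such that
\begin{equation}\label{integer}
\Cov\big(g,G_k(t)-G_1(0)\big)\in\ZZ,\quad k\le d,\ t\in\TT.
\end{equation}
If $d=1$, both statements always hold.
\end{theo}

Both theorems follow from an approximation result. Call an $\R^d$-valued process $\vk\xi$ \emph{admissible} for $\vk G$ if
\begin{equation}\label{adm}
\mathbb E\{e^{\vk\xi[u]}\}=e^{\Var(\vk G[u])/2}
\end{equation}
for all integer-valued $u$ with $s(u)=0$. A \emph{Laurent polynomial} $P(\vk\xi)$ is a finite linear combination of terms $e^{\vk\xi[n]}$ with $s(n)=0$. Laurent polynomials form an algebra, and $\E{P(\vk\xi)}=\E{P(\vk G)}$ for admissible $\vk\xi$. We write $\norm{\cdot}_q$ for the norm of $L^q(\PP)$.

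\begin{sat}\label{approx}
Assume \eqref{vario}.\\
i) Let $s_1(w)=\cdots=s_d(w)=0$, $q\in[1,\infty)$ and $\varepsilon>0$. There is a Laurent polynomial $P$ such that $\norm{\vk\xi[w]-P(\vk\xi)}_q\le\varepsilon$ for every admissible $\vk\xi$.\\
ii) Every admissible $\vk\xi$ satisfies \eqref{adm} for all real-valued $u$ with $s(u)=0$ and $s_k(u)\in\ZZ$, $k\le d$. In particular, the increments $\xi_k(t)-\xi_k(0)$, $k\le d$, $t\in\TT$, have the same joint law as those of $\vk G$.
\end{sat}

Theorem \ref{mono} makes the method of moments available for Brown--Resnick limits.

\begin{korr}\label{conv}
Let $\vk Z$ satisfy the assumptions and condition ii) of Theorem \ref{mono}. Let $\vk Z^{\{j\}}$, $j\ge1$, be spectral processes with $\mathbb E\{(\vk Z^{\{j\}})^n\}\to\E{\vk Z^n}$ for all integer-valued $n$ with $s(n)=1$. Then the fidi's of their max-stable processes converge to those of $\vk X$.
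\end{korr}

\begin{remark}
i) The covariances in \eqref{integer} are continuous in $t$, so they can depend only on $k$. They then equal $\Cov(g,G_k(t)-G_1(t))$. Hence condition ii) holds whenever, for each $k$, some averages over $t$ of $G_k(t)-G_1(t)$ tend to $0$ in $L^2(\PP)$.\\
ii) For a Gaussian vector of dimension at least two with non-singular covariance matrix, a $g$ as in \eqref{integer} always exists. The construction in the proof of Theorem \ref{mono} then shows that monomials do not determine the corresponding H\"usler--Reiss law. The different problem of identifying such a law from its marginals is studied in \cite{HRBS}.\\
iii) Filipovi\'c and Larsson \cite[Sec 4]{FL} ask whether geometric Brownian motion is determined by its joint moments with non-negative exponents. Our argument needs exponents of both signs and does not address that question.
\end{remark}

\section{Smith, L\'evy and lattice models}
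\subsection{Smith and L\'evy models}
Let $d=1$. Stationarity of the marginals of $X$ forces $\kappa(t)=\ln\mathbb E\{e^{Y(t)}\}$ in \eqref{model}. If this function is continuous and $Y$ is stochastically continuous, then so is $Z$.

{\bf Example 1}: Let $Y(t)=\ip{N}{t}$ for a random vector $N$. Then (I) holds, and $\kappa$ is finite and convex, hence continuous. So $X$ is stationary only for Gaussian $N$, which gives the Smith model and recovers \cite{EK}. Now let $Y=RG$, where $G\not\equiv0$ is any mean-square continuous centred Gaussian process with $G(0)=0$, and $R\ge0$ is bounded, non-constant and independent of $G$. Then (S) holds and $Y$ is not Gaussian, so no drift makes $X$ stationary.

{\bf Example 2}: On the half-line, every L\'evy process with $\mathbb E\{e^{Y(1)}\}<\infty$ generates a stationary max-stable process \cite{Stoev}. Thus $\R^p$ cannot be replaced by $[0,\infty)$ in Theorem \ref{main}. The extension to $\R$ in \cite{EKlevy} uses an Esscher transform of $Y$ at negative times. Theorem \ref{main} shows that the resulting loss of (I) and (S) is shared by all non-Gaussian stochastically continuous models \eqref{model} with $d=1$.

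\subsection{Lattice models}
Let $\eta$ be integer-valued with $\PP\{\eta=j\}$ proportional to $e^{-j^2/2}$. This is a classical discrete solution of the log-normal moment problem \cite{Leipnik}. It is symmetric, and completing the square gives
\begin{equation}\label{dg}
\E{e^{\pm\eta}\phi(\eta)}=e^{1/2}\,\E{\phi(\eta\pm1)},\quad\phi\ge0.
\end{equation}

{\bf Example 3}: Let $Y(t)$, $t\in\ZZ$, be the two-sided random walk with $Y(0)=0$ and steps distributed as $\eta$, and let $\kappa(t)=\abs t/2$. Both (I) and (S) hold. By \eqref{dg}, tilting by $Z(h)$ changes the drift $-\abs t/2$ into $(\abs h-\abs{t-h})/2$, which gives \eqref{stat}. So $X$ is stationary although $Y$ is not Gaussian. Adding independent walks in the $p$ coordinates shows that Theorem \ref{main} fails on $\ZZ^p$.

{\bf Example 4}: Let $\eta_t$, $t\in\R^p$, be independent copies of $\eta$. By \eqref{dg}, the tilt at $0$ of the stationary process $e^{\eta_t-1/2}$ has the form \eqref{model} with $Y(t)=\eta_t-\eta_0$ and $\kappa(t)=1$ for $t\ne0$. Again (I) and (S) hold and $X$ is stationary. Hence stochastic continuity cannot be dropped.

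{\bf Example 5}: Let $W$ be centred Gaussian on $\R^p$ with $W(0)=0$, stationary increments and continuous variogram. Put $Z_1=e^{W-\Var W/2}$ and $Z_2=Z_1e^{\eta-1/2}$. Both $\ln\vk\Theta^{[0,k]}$ are symmetric about deterministic functions, but $\vk X$ is not a Brown--Resnick process. So the condition on \eqref{avg} cannot be omitted.

Alternatively, let $G_k=W+a_kN$, with distinct constants $a_k$ and an independent standard normal $N$. Condition ii) of Theorem \ref{mono} fails for $d=2$. For $d=3$ it holds if and only if $(a_3-a_1)/(a_2-a_1)$ is irrational.

\section{Proofs}
We begin with Proposition \ref{approx}. The logarithm of a log-normal variable with small log-variance $\tau$ is approximated by a polynomial up to an error exponentially small in $1/\tau$. We would therefore like to split an increment into $e^{o(1/\tau)}$ increments of variance at most $\tau$. For very rough variograms this is impossible, and we first average the process over a suitable window.

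The window is found by an energy increment argument. The idea of producing a concentrated measure by a tilt of small entropy appears in other forms in \cite{Austin,Eldan}; no result of those papers is used.

A \emph{helix} is a continuous map $c$ from $\R$ to a real Hilbert space such that $\norm{c(x)-c(x')}$ depends only on $x-x'$. Inner products of increments of $c$ are then invariant under translations. For a finitely supported probability measure $\mu$ on $\R$ put
$$c_\mu(x)=\int c(x+y)\,\mu(dy),\qquad \mathcal V_c(\mu)=\int\norm{c(x+y)-c_\mu(x)}^2\mu(dy).$$
Then $c_\mu$ is a helix with $\norm{c_\mu(x)-c_\mu(x')}\le\norm{c(x)-c(x')}$. We call $\mu$ a \emph{$\tau$-window} for $c$ if it is supported in $[0,\tau]$ and, for all vectors $v$,
\begin{equation}\label{window}
\int e^{\ip{v}{c(x+y)-c_\mu(x)}}\mu(dy)\le e^{\tau\norm v^2/2}.
\end{equation}
The Gram matrix of the vectors $c(x+y)-c_\mu(x)$ does not depend on $x$. Hence neither $\mathcal V_c(\mu)$ nor the validity of \eqref{window} depends on $x$.

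If $\mu$ is a $\tau$-window for $c$ and $\nu$ is a $\tau'$-window for $c_\mu$, then
\begin{equation}\label{convol}
\mu*\nu\text{ is a $(\tau+\tau')$-window for $c$},\qquad\mathcal V_c(\mu*\nu)=\mathcal V_c(\mu)+\mathcal V_{c_\mu}(\nu).
\end{equation}
To see this, split $c(x+y+y')-c_{\mu*\nu}(x)$ into $c(x+y'+y)-c_\mu(x+y')$ and $c_\mu(x+y')-c_{\mu*\nu}(x)$, and integrate first with respect to $\mu(dy)$.

\begin{lem}\label{chain}
Let $c$ be a helix and $\theta>0$. There are arbitrarily small $\tau>0$ for which one can find a $\tau$-window $\mu$ and points $x_0=0,x_1,\ldots,x_N=1$ in $[0,1]$ with
$$N\le e^{\theta/\tau},\qquad\norm{c_\mu(x_j)-c_\mu(x_{j-1})}^2\le\tau,\quad 1\le j\le N.$$
\end{lem}

\pf{Lemma}{chain} Let $D\ge1$ bound the diameter of $c([0,1])$, and put $\beta=\theta/34$. Given a small $\tau_0>0$, consider
$$\Phi(\tau,\mu)=\mathcal V_c(\mu)+\beta\ln\ln(1/\tau)$$
over all $\tau\in[\tau_0,1/e]$ and all $\tau$-windows $\mu$. Since $\mathcal V_c(\mu)\le D^2$, the supremum is finite. Choose $(\tau,\mu)$ within $\tau_0^2$ of it. The point mass at $0$ is a $\tau_0$-window, so
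$$\beta\ln\ln(1/\tau)\ge\beta\ln\ln(1/\tau_0)-D^2-1 .$$
Thus $\tau\to0$ as $\tau_0\to0$, and we may take $\tau$ as small as needed in terms of $\beta$ and $D$. Put
$$K=\frac{\beta}{\tau\ln(1/\tau)}.$$
The function $x\ln(1/x)$ increases on $(0,1/e]$. Hence \eqref{convol} and the choice of $(\tau,\mu)$ give
\begin{equation}\label{opt}
\mathcal V_{c_\mu}(\nu)\le\tau^2+K\tau'
\end{equation}
for every $\tau'$-window $\nu$ for $c_\mu$ with $\tau+\tau'\le1/e$.

\emph{Claim.} Let $\sqrt\tau/4\le\rho\le D$. Suppose that the points $c_\mu(x)$, for $x$ in a finite set $Q\subset[0,1]$, have mutual distances at least $\rho$ and lie within $2\rho$ of some $z$. Then $\abs Q\le e^{33K}$.

Put $\tau'=\rho^2/(8K)$, so that $\tau/(128K)\le\tau'\le D^2/(8K)$. For small $\tau$ we have $\tau+\tau'\le1/e$ and $2(1+1/\tau')\le e^K$. If $\abs Q>e^{33K}$, then some interval of length $\tau'$ contains a set $Q'\subset Q$ with $\abs{Q'}\ge2e^{32K}$. The function
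$$\Psi(v)=\ln\Big(\frac1{\abs{Q'}}\sum_{x\in Q'}e^{\ip v{c_\mu(x)-z}}\Big)-\frac{\tau'}2\norm v^2$$
attains its global maximum at some $v_0$ in the span of the vectors $c_\mu(x)-z$. Let $\nu$ be the probability measure on $Q'$ with weights proportional to $e^{\ip{v_0}{c_\mu(x)-z}}$. The gradient of $\Psi$ vanishes at $v_0$, so
$$\int(c_\mu-z)\,d\nu=\tau'v_0,\qquad\norm{v_0}\le2\rho/\tau'.$$
The inequality $\Psi(v_0+v)\le\Psi(v_0)$ reads
$$\ln\int e^{\ip v{c_\mu-z}}d\nu\le\ip v{\tau'v_0}+\tau'\norm v^2/2 .$$
Therefore a translate of $\nu$ is a $\tau'$-window for $c_\mu$. Since $\Psi(v_0)\ge\Psi(0)=0$, the normalising sum of $\nu$ is at least $\abs{Q'}$. Each atom of $\nu$ thus has mass at most $e^{4\rho^2/\tau'}/\abs{Q'}=e^{32K}/\abs{Q'}\le1/2$. Consequently
$$\mathcal V_{c_\mu}(\nu)=\frac12\iint\norm{c_\mu(x)-c_\mu(x')}^2\nu(dx)\nu(dx')\ge\frac{\rho^2}4 ,$$
and translating $\nu$ does not change this quantity. By \eqref{opt}, $\rho^2/4\le\tau^2+\rho^2/8$. This contradicts $\rho^2\ge\tau/16$ when $\tau<1/128$, and the claim follows.

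Taking a maximal $Q$, we see that the part of $c_\mu([0,1])$ in any ball of radius $2\rho$ is covered by at most $e^{33K}$ balls of radius $\rho$. Start from one ball of radius $D$ and halve the radius until it lies in $(\sqrt\tau/4,\sqrt\tau/2]$. For small $\tau$ this takes at most $\log_2(4D/\sqrt\tau)\le\ln(1/\tau)$ steps. So $c_\mu([0,1])$ is covered by at most $e^{33\beta/\tau}$ sets of diameter at most $\sqrt\tau$.

By continuity there are chains from $0$ to $1$ in $[0,1]$ along which $c_\mu$ makes steps of length at most $\sqrt\tau$. In a shortest one, each covering set contains $c_\mu(x_j)$ for at most two indices $j$. Hence $N\le2e^{33\beta/\tau}\le e^{\theta/\tau}$ for small $\tau$. \QED

\begin{lem}\label{moment}
Let $c$ be a helix in $L^2(\PP)$ consisting of centred, jointly Gaussian variables. Let $\mu$ be a $\tau$-window, let $\norm{c_\mu(x)-c_\mu(x')}^2\le\tau$, and put
$$U=\iint e^{c(x+y)-c(x'+y')}\mu(dy)\mu(dy'),\qquad\delta=\max_{0\le y\le\tau}\norm{c(y)-c(0)}.$$
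If $m$ is a positive integer and $\max(m\tau,\delta^2)\le1/200$, then $\norm{U-1}_m\le1/2$.
\end{lem}

\pf{Lemma}{moment} Put $z=c_\mu(x)-c_\mu(x')$. Regard $\zeta=c(x+y)-c(x'+y')-z$ as a random element of $L^2(\PP)$, with $(y,y')$ distributed as $\mu\otimes\mu$, and write $\widehat{\mathbb E}$ for this auxiliary expectation. Then $\norm\zeta\le2\delta$ and $\widehat{\mathbb E}e^{\ip v\zeta}\le e^{\tau\norm v^2}$. Let $T_j$ be the partial sums of independent copies of $\zeta$. For an integer $l\ge1$,
$$\mathbb E\{U^l\}=\widehat{\mathbb E}\,e^{\norm{lz+T_l}^2/2}\le e^{l^2\tau}\,\widehat{\mathbb E}\,e^{\norm{T_l}^2}.$$
For $0\le\lambda\le2$, expanding the square and conditioning on $T_{j-1}$ gives
$$\widehat{\mathbb E}\,e^{\lambda\norm{T_j}^2}\le e^{4\lambda\delta^2}\,\widehat{\mathbb E}\,e^{(\lambda+4\tau\lambda^2)\norm{T_{j-1}}^2}\le e^{8\delta^2}\,\widehat{\mathbb E}\,e^{(\lambda+16\tau)\norm{T_{j-1}}^2}.$$
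If $16\tau l\le1$, we can iterate this $l$ times from $\lambda=1$ and obtain $\norm U_l\le e^{l\tau+8\delta^2}$. Take $l=8m$. Since $(U-1)_+\le U^8/8$,
$$\norm{(U-1)_+}_m\le\tfrac18\,e^{64(m\tau+\delta^2)}\le\tfrac18\,e^{0.64}<\tfrac14 .$$
By Jensen's inequality $U\ge e^z\ge1+z$. As $z$ is centred normal with variance at most $\tau$, we get $\norm{(1-U)_+}_m\le\norm z_m\le\sqrt{m\tau}<1/4$. \QED

\pf{Proposition}{approx} $i)$ By linearity it suffices to treat $w=\delta_{k,t}-\delta_{k,t'}$. We may assume that $q$ is an even integer. For $x\in\R$ put
$$\xi_x=\xi_k(t'+x(t-t')),\qquad c(x)=G_k(t'+x(t-t')).$$
By \eqref{vario}, $c$ is a helix. Apply Lemma \ref{chain} with $\theta=1/(1000q)$; the resulting $\tau,\mu,x_j$ do not depend on $\vk\xi$. Define
$$A_\pm(x)=\int e^{\pm\xi_{x+y}}\mu(dy),\qquad U(x,x')=A_+(x)A_-(x').$$
Each $U(x,x')$ is a Laurent polynomial, and $A_+(x)A_-(x)\ge1$ by the Cauchy--Schwarz inequality. Moreover,
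\begin{equation}\label{tele}
\ln A_+(1)-\ln A_+(0)=\sum_{j=1}^N\big(\ln U(x_j,x_j)-\ln U(x_{j-1},x_j)\big).
\end{equation}
Let $r=\lfloor1/(400q\tau)\rfloor$ and let $L_r$ be the Taylor polynomial of degree $r$ of $\ln$ at $1$. Then
$$\abs{\ln z-L_r(z)}=\Big|\int_1^z\frac{(1-y)^r}y\,dy\Big|\le\abs{z-1}^r\abs{\ln z},\quad z>0.$$
Let $P(\vk\xi)$ be the right side of \eqref{tele} with $L_r$ in place of $\ln$.

Let $U=U(x,x')$ be one of the $2N$ variables in \eqref{tele}. Since $(U-1)^{2qr}$ is a Laurent polynomial, its mean is the same as for $\vk G$. For small $\tau$, Lemma \ref{moment} therefore gives $\norm{U-1}_{2qr}\le1/2$. Further,
$$\abs{\ln U}\le U+1/U\le U(x,x')+U(x',x).$$
Admissibility and Minkowski's inequality yield $\norm{\ln U}_{2q}\le2e^{qC}$, where $C=\max_{\abs y\le2}\norm{c(y)-c(0)}^2$. By H\"older's inequality,
$$\norm{\ln A_+(1)-\ln A_+(0)-P(\vk\xi)}_q\le4Ne^{qC}2^{-r}\le8e^{qC}\exp\Big(\frac1{q\tau}\Big(\frac1{1000}-\frac{\ln2}{400}\Big)\Big).$$
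The right side tends to $0$ with $\tau$.

It remains to remove the averaging. From $A_+(x)A_-(x)\ge1$ and $\ln z\le z-1$ we get
$$\abs{\ln A_+(x)-\xi_x}\le\abs{A_+(x)e^{-\xi_x}-1}+\abs{A_-(x)e^{\xi_x}-1}.$$
As $q$ is even, admissibility bounds the $L^q$-norm of the right side by
$$2\max_{0\le y\le\tau}\norm{e^{c(y)-c(0)}-1}_q,$$
which also tends to $0$ with $\tau$. All these bounds are uniform in $\vk\xi$, so $i)$ follows.

$ii)$ Write $u=n+w$ with $n=\sum_ks_k(u)\delta_{k,0}$. The process $\vk G$ is itself admissible. Part $i)$ and H\"older's inequality therefore give
$$\mathbb E\{\vk\xi[w]^je^{\vk\xi[n]}\}=\mathbb E\{\vk G[w]^je^{\vk G[n]}\},\quad j=0,1,\ldots$$
After tilting by $e^{\vk G[n]}$ the variable $\vk G[w]$ is normal, and normal laws are determined by their moments. So $\vk\xi[w]$ has the same law after tilting by $e^{\vk\xi[n]}$. Integrating the exponential function gives \eqref{adm}. \QED

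\pf{Theorem}{main} \emph{Step 1: processes of the form \eqref{decomp}.} Suppose that \eqref{decomp} holds with $\vk G$ as stated and with some $\vk S$ independent of $\vk G$ such that $S_1\equiv0$. We show that $\vk X$ is stationary if and only if $\vk S$ is.

By uniqueness of Fourier transforms, \eqref{stat} holds for all $F$ if and only if it holds for all
$$F_u(f)=\exp\big(i\,(\ln f-\ln f_1(0))[u]\big).$$
For $F=F_u$ both sides of \eqref{stat} factorise. Since $e^{\vk G-\vk V/2}$ satisfies \eqref{stat}, the two factors coming from $\vk G$ are equal. They are non-zero, being values of a Gaussian characteristic function. So \eqref{stat} reduces to $\mathbb E\{e^{i\vk S[u]}\}=\mathbb E\{e^{i(B^h\vk S)[u]}\}$, as required.

This proves sufficiency. From now on let $\vk X$ be stationary. It remains to find $\vk G$ and $\vk S$ as in this step.

\emph{Step 2: tilts are shifts.} Put
$$Y^h_k(t)=Y_k(t-h)-Y_1(-h),\qquad m_{h,k}(t)=\kappa_k(t)-\kappa_k(t-h)+\kappa_1(-h).$$
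For a functional $\phi\ge0$, apply \eqref{stat} to $F(f)=\phi(\ln f-\ln f_1(0)+\vk\kappa)$. This gives
\begin{equation}\label{basic}
\E{Z_1(h)\phi(\vk Y)}=\mathbb E\{\phi(\vk Y^h+\vk m_h)\}.
\end{equation}
Let $a=1$ under (I) and $a=2$ otherwise. We claim that there are $C_h\in(0,\infty)$ with
\begin{equation}\label{shift}
\mathbb E\{e^{aY_1(h)}\phi(\vk Y)\}=C_h\,\E{\phi(\vk Y+a\vk m_h)}.
\end{equation}
Under (I) this is \eqref{basic}, because $\vk Y^h$ has the law of $\vk Y$. Under (S) the process $\vk Y^h$ is symmetric, so by \eqref{basic} the tilted law of $\vk Y$ is symmetric about $\vk m_h$. Using this and then (S),
$$\mathbb E\{e^{Y_1(h)}\phi(\vk Y)\}=\mathbb E\{e^{Y_1(h)}\phi(2\vk m_h-\vk Y)\}=\mathbb E\{e^{-Y_1(h)}\phi(2\vk m_h+\vk Y)\}.$$
Replacing $\phi(y)$ by $e^{y_1(h)}\phi(y)$ gives \eqref{shift}.

\emph{Step 3: integer moments.} Replacing $\phi(y)$ in \eqref{shift} by $e^{-ay_1(h)}\phi(y-a\vk m_h)$ gives \eqref{shift} with $-a$ in place of $a$ and another constant. Let $n:\TT\to\ZZ$ be finitely supported and $\vk m_n=\sum_hn(h)\vk m_h$. By induction on $\sum_h\abs{n(h)}$, the number $\Lambda(n)=\ln\mathbb E\{e^{aY_1[n]}\}$ is finite and
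\begin{equation}\label{shiftn}
\mathbb E\{e^{aY_1[n]-\Lambda(n)}\phi(\vk Y)\}=\E{\phi(\vk Y+a\vk m_n)}.
\end{equation}
Put $R(h,t)=m_{h,1}(t)$ and extend $R$ bilinearly. The choice $\phi(y)=e^{ay_1[n']}$ gives
$$\Lambda(n+n')=\Lambda(n)+\Lambda(n')+a^2R(n,n').$$
Hence $R$ is symmetric. Also $a^2R(n,n)=\Lambda(n)+\Lambda(-n)\ge0$ by the Cauchy--Schwarz inequality. By scaling and approximation the quadratic form is non-negative on real vectors too, so $R$ is a covariance function. The map $n\mapsto\Lambda(n)-a^2R(n,n)/2$ is additive, so it equals $ab[n]$ for a function $b$ with $b(0)=0$. Thus $G_1:=Y_1-b$ satisfies
\begin{equation}\label{intmom}
\mathbb E\{e^{aG_1[n]}\}=e^{a^2R(n,n)/2}.
\end{equation}

\emph{Step 4: the first component.} Put $\gamma(t)=\kappa_1(t)+\kappa_1(-t)$. From the definition of $R$,
$$R(t,t)+R(h,h)-R(h,t)-R(t,h)=\gamma(t-h).$$
Let $t\to0$, so that $Y_1(\pm t)-\kappa_1(\pm t)\to0$ in probability. Under (I), $Y_1(-t)$ has the law of $-Y_1(t)$, and it follows that $\gamma(t)\to0$. Under (S) we even get $\kappa_1(t)\to0$. So the variogram $\gamma$ is continuous at $0$, and hence everywhere.

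By \eqref{intmom} and Proposition \ref{approx}, applied with $d=1$ to $aG_1$, the process $G_1$ is centred Gaussian with covariance $R$. In particular it has stationary increments. Since $\E{Z_1(t)}=1$, we have $Z_1=e^{G_1-\gamma/2}$. This completes the proof for $d=1$.

\emph{Step 5: the other components.} Let $\HH$ be the closed linear span of the $G_1(t)$ in $L^2(\PP)$, and let $\mathcal L\subset\HH$ be the group of all $aG_1[n]$. Let $\mathcal S$ be the linear space of functions on $\HH$ of the form
$$f(v)=\mathbb E\{\psi(G_1)e^{v-\norm v^2/2}\}=\E{\psi(G_1+\hat v)},\qquad\hat v(t)=\ip v{G_1(t)},$$
where $\psi:\R^\TT\to\mathbb C$ is bounded and measurable for the product $\sigma$-field. The second expression is the Cameron--Martin formula, and it shows that $\mathcal S$ is invariant under translations. The members of $\mathcal S$ are bounded and continuous. For $g\in\HH$ the character $e^{i\ip gv}$ belongs to $\mathcal S$, with $\psi(G_1)=e^{ig+\norm g^2/2}$. Moreover,
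\begin{equation}\label{unique}
f=0\text{ on }\mathcal L\quad\Longrightarrow\quad\psi(G_1)=0\text{ almost surely}.
\end{equation}
Indeed, $\psi(G_1)$ is then orthogonal to all Laurent polynomials $P(aG_1)$. By Proposition \ref{approx} and H\"older's inequality it is orthogonal to all polynomials in the $G_1(t)$. These are dense in $L^2(\sigma(G_1))$.

Let $f_u\in\mathcal S$ correspond to $\psi(G_1)=\mathbb E\{e^{i\vk Y[u]}\mid G_1\}$. By \eqref{shiftn},
\begin{equation}\label{fu}
f_u(aG_1[n])=f_u(0)\,e^{ia\vk m_n[u]}.
\end{equation}
Hence $f_u(v+v')f_u(0)=f_u(v)f_u(v')$ for $v,v'\in\mathcal L$. Applying \eqref{unique} first in $v$ and then in $v'$ extends this identity to $\HH\times\HH$. If $f_u(0)\ne0$, then $f_u/f_u(0)$ is thus a continuous character of $\HH$. It therefore equals $e^{i\ip{g_u}v}$ for a unique $g_u\in\HH$.

Fix $(k,t)$. Choose $\theta>0$ so small that the characteristic function of $Y_k(t)$ has no zero in $[0,\theta]$. Put $u=\theta\delta_{k,t}$ and $G_k(t)=g_u/\theta$. By \eqref{fu}, for each integer $j\ge1$ the characters given by $g_u$ and $jg_{u/j}$ agree on $\mathcal L$. So $g_{u/j}=g_u/j$ by \eqref{unique}, and \eqref{fu} gives
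$$\exp\big(ia\theta\ip{G_k(t)}{G_1(h)}/j\big)=\exp\big(ia\theta\,m_{h,k}(t)/j\big).$$
Letting $j\to\infty$ we obtain
\begin{equation}\label{cross}
\ip{G_k(t)}{G_1(h)}=m_{h,k}(t),\quad h\in\TT.
\end{equation}
For $k=1$ this agrees with the earlier definition of $G_1$. We have thus defined a centred Gaussian process $\vk G$ with values in $\HH$.

Now let $u$ be arbitrary. By \eqref{fu} and \eqref{cross}, $f_u(v)=f_u(0)e^{i\ip{\vk G[u]}v}$ on $\mathcal L$. Hence by \eqref{unique}
$$\mathbb E\{e^{i(\vk Y-\vk G)[u]}\mid G_1\}=f_u(0)e^{\norm{\vk G[u]}^2/2},$$
which is deterministic. So $\vk Y-\vk G$ is independent of $G_1$, and therefore of $\vk G$.

Finally, for $t'\in\TT$ let $O_{t'}$ be the orthogonal operator on $\HH$ with $O_{t'}G_1(h)=G_1(h+t')-G_1(t')$. By \eqref{cross} and the definition of $\vk m_h$,
\begin{align*}
\ip{G_k(t+t')-G_1(t')}{G_1(h+t')-G_1(t')}&=\kappa_k(t)-\kappa_k(t-h)+\kappa_1(-h)\\
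&=\ip{O_{t'}G_k(t)}{O_{t'}G_1(h)}.
\end{align*}
Thus $O_{t'}G_k(t)=G_k(t+t')-G_1(t')$, and $\vk G$ has stationary increments. The process $\vk S=\ln\vk Z-\vk G+\vk V/2$ is independent of $\vk G$ and has $S_1\equiv0$. It is stationary by Step 1. \QED

\pf{Corollary}{multi} For a Brown--Resnick process each $\ln\vk\Theta^{[0,k]}$ is Gaussian, hence symmetric about its mean.

For the converse we may take $\vk Z=\vk\Theta^{[0,1]}$, since tilting is an equivalent change of measure and preserves the assumptions. Then \eqref{model} and (S) hold. By stationarity and \eqref{hom}, $\vk\Theta^{[h,k]}$ has the law of $B^h\vk\Theta^{[0,k]}$. Also $\vk Y$ is an affine function of $\ln(\vk Z/Z_k(h))$. So under $Z_k(h)\,d\PP$ the process $\vk Y$ is symmetric about a deterministic function $\vk m^{k,h}$.

The reflection argument of Step 2 above now gives \eqref{shift} with $a=2$ and with $Y_k(h),\vk m^{k,h}$ in place of $Y_1(h),\vk m_h$. Repeat Step 3 on the index set $\{1,\ldots,d\}\times\TT$. It shows that $m^{k,h}_l(t)=\Cov(G_k(h),G_l(t))$ for a centred Gaussian process $\vk G$. The additive term vanishes by (S), so $2\vk Y$ is admissible for $2\vk G$.

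Let $e_k(t)$ be the centre of symmetry of $\ln\Theta^{[0,k]}_k(t)$. By stochastic continuity, $e_k(t)\to0$ as $t\to0$. From $m_k^{k,h}(t)-m_k^{k,h}(h)=e_k(t-h)+\kappa_k(t)-\kappa_k(h)$ we obtain
$$\Var(G_k(t)-G_k(h))=-e_k(t-h)-e_k(h-t).$$
So \eqref{vario} holds, and by Proposition \ref{approx} the increments $Y_k(t)-Y_k(0)$ are jointly Gaussian. By the assumption on \eqref{avg}, each $Y_k(0)=Y_k(0)-Y_1(0)$ is a limit in probability of affine functions of these increments. Hence $\vk Y$ is Gaussian. Since $\E{Z_k(t)}=1$, the process $\vk Z$ has the form \eqref{BR}. \QED

\pf{Corollary}{particles} Suppose first that $\pi$ is $\mathbb G$-invariant. The image of $M_\pi$ under $f\mapsto(f(h),f(h+\cdot)-f(h))$ is then the product of $\pi$ and the law of $\xi(h+\cdot)-\xi(h)$. For such $\pi\neq0$, stationarity is therefore equivalent to $\xi$ having stationary increments.

Suppose next that $\pi(dx)=e^{-\lambda x}dx$ with $\lambda\ne0$. The image of $M_\pi$ under $f\mapsto e^{\lambda f}$ is a multiple of $\int_0^\infty\PP\{ze^{\lambda\xi}\in\cdot\,\}z^{-2}dz$. This measure is shift-invariant if and only if $e^{\lambda\xi}$ is integrable and generates a stationary max-stable process. By Theorem \ref{main}, this means that $\xi$ is as in $ii)$. In particular, both $i)$ and $ii)$ are sufficient.

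For necessity we use Deny's theorem \cite{Deny} in the following form. Let $\sigma$ be a probability measure on $\R$ whose support generates the closed group $\mathbb G\ne\{0\}$. Then every locally finite measure $\pi$ with $\pi*\sigma=\pi$ equals $\pi_0+e^{-\lambda x}\pi_1$, where $\pi_0,\pi_1$ are $\mathbb G$-invariant measures. Here $\lambda$ is the non-zero root of $\int e^{\lambda x}\sigma(dx)=1$, and $\pi_1=0$ if there is no such root.

Let $M_\pi$ be shift-invariant. Then $\pi$ is invariant under convolution with the law of each $\xi(t)$. Take for $\sigma$ a mixture, with positive weights, of these laws for $t\in\mathbb Q^p$. By stochastic continuity its support generates $\mathbb G$, so Deny's theorem applies. If $\pi_1=0$ we obtain $i)$.

Let $\pi_1\neq0$. Every translate of $\pi$ also gives a stationary system. Translation by $y\in\mathbb G\setminus\{0\}$ fixes $\pi_0$ and multiplies the second summand by $e^{\lambda y}\ne1$. The finite-dimensional marginals of $M_\pi$ are locally finite, so we may subtract. Hence each summand gives a stationary system by itself.

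A weighted average of translates of $e^{-\lambda x}\pi_1$ is a positive multiple of $e^{-\lambda x}dx$. Thus $\xi$ is as in $ii)$. Then $\mathbb G=\R$, and $\pi_1$ is a multiple of Lebesgue measure. Finally $\E{\xi(t)+\xi(-t)}=-\lambda\Var W(t)\neq0$ for some $t$. So $\xi$ does not have stationary increments, which forces $\pi_0=0$. \QED

\pf{Theorem}{mono} If $d=1$, the covariance in \eqref{integer} is a continuous integer-valued function of $t$ that vanishes at $0$. Hence $g=0$ and $ii)$ holds. It remains to prove the equivalence.

Suppose that $g\ne0$ satisfies \eqref{integer}, and denote the integers there by $J_k(t)$. They are not all zero. Following the example of Stieltjes and Heyde \cite{Heyde}, put
$$\widetilde{\vk Z}=\Big(1+\tfrac12\sin\big(2\pi(g-\Cov(g,G_1(0)))\big)\Big)\vk Z .$$
If $s(u)=1$, tilting by $\vk Z^u$ shifts $g$ by $\Cov(g,G_1(0))+\vk J[u]$. Therefore
$$\mathbb E\{\widetilde{\vk Z}{}^u\}=\E{\vk Z^u}\Big(1+\tfrac12e^{-2\pi^2\Var g}\sin(2\pi\vk J[u])\Big).$$
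The sine vanishes for integer-valued $u$. Since $J_1(0)=0$, there is a real-valued $u$ with $s(u)=1$ and $\vk J[u]=1/4$. Thus $\widetilde{\vk Z}$ is monomially equivalent to $\vk Z$ but violates \eqref{hom}.

Conversely, assume $ii)$ and let $\widetilde{\vk Z}$ be monomially equivalent to $\vk Z$. Let $\widetilde{\vk\Theta}$ be its tilted process at $h=0$, $k=1$, and put
$$\xi_k(t)=\ln\widetilde\Theta_k(t)+\tfrac12\Var(G_k(t)-G_1(0)).$$
The same construction applied to $\vk Z$ gives a process with the law of $\vk G-G_1(0)$. Hence $\vk\xi$ is admissible. It suffices to prove \eqref{adm} for all real-valued $u$ with $s(u)=0$, for then the two tilted processes have the same law and \eqref{hom} follows.

Let $\mathcal U$ be the set of $u$ with $s(u)=0$ and all $s_k(u)\in\ZZ$. By Proposition \ref{approx}, \eqref{adm} holds on $\mathcal U$. Let $\HH$ be the closed span in $ii)$. The closure of $\{\vk G[u]:u\in\mathcal U\}$ is a subgroup of $\HH$ containing a closed subspace of codimension at most $d-1$. For every proper closed subgroup of a Euclidean space, some non-zero vector has integer inner products with all its elements. By $ii)$ our closure is therefore all of $\HH$.

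Fix $u$ with $s(u)=0$. Round $s_2(u),\ldots,s_d(u)$ at random and without bias to neighbouring integers, by adding multiples of $\delta_{k,0}-\delta_{1,0}$. This writes $u$ as the mean of a random element of $\mathcal U$. The logarithm of a Laplace transform is convex, so
\begin{equation}\label{subg}
\ln\mathbb E\{e^{\vk\xi[u]}\}\le\tfrac12\Var(\vk G[u])+C,
\end{equation}
with $C$ independent of $u$. Choose $u_j\in\mathcal U$ with $\vk G[u_j]\to\vk G[u]$ in $L^2(\PP)$. Applying \eqref{subg} to all real multiples of $u_j-u$ shows that $\vk\xi[u_j]\to\vk\xi[u]$ in probability. The variables $e^{\vk\xi[u_j]}$ are bounded in $L^2(\PP)$, so \eqref{adm} passes to the limit. \QED

\pf{Corollary}{conv} Let $\vk\Theta^{\{j\}}$ and $\vk\Theta$ be the tilted processes at $h=0$, $k=1$. Their first components equal $1$ at the origin. Hence $\mathbb E\{(\vk\Theta^{\{j\}})^n\}\to\E{\vk\Theta^n}$ for every integer-valued $n$. The choice $n=\pm\delta_{k,t}$ shows that the fidi's of $\ln\vk\Theta^{\{j\}}$ are tight. Replacing $n$ by $2n$ shows that each monomial is uniformly integrable for large $j$.

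Along any free ultrafilter on $\mathbb N$, the fidi's therefore converge to those of a positive process. This process is monomially equivalent to $\vk Z$, and its first component equals $1$ at the origin. By Theorem \ref{mono} it has the law of $\vk\Theta$. Thus the fidi's of $\vk\Theta^{\{j\}}$ converge to those of $\vk\Theta$. For a finite set $I$ of pairs $(k,t)$ and positive $x_{k,t}$,
$$-\ln\PP\{X_k(t)\le x_{k,t},\ (k,t)\in I\}=\E{Z_1(0)}\,\mathbb E\Big\{\max_{(k,t)\in I}\Theta_k(t)/x_{k,t}\Big\}.$$
The same formula holds for each $j$, so the claim follows by uniform integrability. \QED

\end{document}
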